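# Reinforcement Learning with Agent States That Preserve Only the Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a complex environment acts on a compressed and usually non-Markovian summary of its history. Existing regret bounds for such agent states require the summary to predict optimal values. We show that it only needs to predict the optimal advantage. With $d$ features and an advantage error $\Delta$, an agent can compete with any reference policy in any environment, from a single trajectory, with regret $\tilde O((d^2+\tau_\pi)T^{2/3}+\sqrt d\,\Delta T)$, where $\tau_\pi$ is the averaging time of the reference. When the unrepresented values have span $\tau$, the regret improves to $\tilde O(d\sqrt{\tau T}+\sqrt d\,\Delta T)$, and both terms are optimal up to logarithms. Finally, no polynomial-time agent achieves such bounds unless $\mathsf{NP}=\mathsf{RP}$, even with tabular features and $\Delta=0$.

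## 1 Introduction

A reinforcement learning agent rarely knows the state of its environment. It maintains an agent state, which merges many different situations, and a basic question is which distinctions this summary must keep. Li et al. (2006) ordered the classical answers, from preserving the whole model to preserving only the optimal action. The last is too little, since a clock determines the optimal action in a combination lock that takes exponentially long to open. The known guarantees between these extremes ask the summary to preserve values. Van Roy (2006) and Dong et al. (2019) bounded the loss by the variation of the optimal values within an aggregated state. Dong et al. (2022) extended this to arbitrary environments, with regret of order $T^{4/5}$ plus $T$ times this value distortion. With features, Du et al. (2021) require both $Q^*$ and $V^*$ to be linear. Russo (2023), whose analysis of policy gradient needs the values of all aggregated policies, asks whether that requirement can be meaningfully relaxed.

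Values contain much that is irrelevant to decisions. A reward that is already earned but not yet paid can change every action value by the same amount, and thereby make these bounds vacuous. The optimal advantage $Q^*-V^*$ is unaffected. It is known that advantages can be estimated without modelling values (Murphy, 2003; Robins, 2004; Pan et al., 2022). Bounds for asymmetric actor-critic methods also charge the agent state only for its fit to advantages (Lambrechts et al., 2025), but they rely on observed states, a critic that fits the values, and a coverage assumption. To our knowledge, it has remained open whether an agent can explore and learn when nothing but the optimal advantage is representable.

We settle this question both statistically and computationally. First, we give an agent whose regret depends only on the distortion of the advantage, in the setting of Dong et al. (2022), with no resets, coverage or Markov property. Second, when the values have bounded span, we determine the minimax regret up to logarithms. We also show that a relative error in the advantage is harmless below roughly $d^{-1/2}$ and prevents learning above it. Third, we prove that the problem is computationally intractable, in contrast with value-preserving agent states, for which Q-learning suffices.

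Several earlier ideas enter the proofs. Removing an unmodelled baseline by randomization is the principle of G-estimation (Robins, 2004) and of semiparametric bandits (Krishnamurthy et al., 2018). Xie et al. (2024) explore using only a class of soft advantages, but in episodic problems with deterministic transitions. We count eliminations as in Russo and Van Roy (2013) and Jiang et al. (2017), and we use penalized optimism with reward tests as in Maillard et al. (2013). The factor $\sqrt d$ has an analogue in misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020), where relative errors were studied by Liu et al. (2023). Our hardness proof uses the walk on truth assignments of Kane et al. (2022).

Section 2 defines the environments and the advantage distortion. Section 3 presents the algorithms, Section 4 states the bounds, and Section 5 concludes. All proofs are in the appendices.

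## 2 Background

We describe the environments in Section 2.1 and the approximation class in Section 2.2. Sections 2.3 and 2.4 define the discounted and average-reward distortions.

### 2.1 Environments and Agent States

An environment has a countable state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution, and a kernel that generates a reward $R_t\in[0,1]$ and a state $S_{t+1}$ from $(S_t,A_t)$. The agent observes only the rewards and the agent states $Z_t=\phi(S_t)\in\mathcal Z$. It interacts for $T\ge2$ steps, without resets.

No bound depends on $\mathcal S$, so the state may be the entire history, as in Dong et al. (2022). In a partially observable process, it may also be the pair of hidden state and agent state. This pair is Markovian, so a critic defined on it satisfies an exact Bellman equation (Baisero and Amato, 2022; Lambrechts et al., 2025). Such a critic appears in our analysis, but our agents never estimate it.

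A reference policy $\pi$, which may use the states, has *rate* $\lambda_\pi$ and *averaging time* $\tau_\pi$ if
$$\mathbb E^\pi\Big[\sum_{i<t}R_i\,\Big|\,S_0=s\Big]\ge t\lambda_\pi-\tau_\pi\qquad\text{for all } s \text{ and } t.$$

### 2.2 Gap Functions

We are given features $\psi:\mathcal Z\times\mathcal A\to\mathbb R^d$ with $\|\psi\|_2\le1$, and a radius $G\ge1$. Let $g_w(z,a)=\langle w,\psi(z,a)\rangle$ and
$$\mathcal W=\Big\{w:\ \|w\|_2\le G,\ \ \min_a g_w(z,a)=0\ \text{ for all } z\Big\}.$$
Each *gap function* $g_w$ is a candidate for $V^*-Q^*$. Its greedy policy $\pi_w$ selects an action with $g_w(z,a)=0$. In the *tabular setting*, the features are one-hot, $d=|\mathcal Z||\mathcal A|$, and $G=2T\sqrt d$.

Throughout, $C$ denotes an absolute constant, $\tilde O$ hides logarithms of $d$, $G$ and $T$, and
$$\ell=\log(12dT^3),\qquad M=\big\lfloor (d+2)\log_2(1+9G^2T^2)\big\rfloor+1=\tilde O(d).$$

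### 2.3 Discounted Advantage Distortion

Fix a horizon $H\ge1$, let $\gamma=1-1/H$, and let $V^*$ and $Q^*$ be the optimal discounted values. The *advantage distortion* is
$$\Delta_H=\inf_{w\in\mathcal W}\ \inf_{V}\ \sup_{s,a}\Big|\mathbb E[R+\gamma V(S')\mid s,a]-V(s)+g_w(\phi(s),a)\Big|,\tag{1}$$
where $V$ ranges over all bounded functions on $\mathcal S$.

Taking $V=V^*$ shows that $\Delta_H$ is at most the error of the best fit to $V^*-Q^*$. In the tabular setting with $H\le T$, we can copy $V^*-Q^*$ from one representative of each agent state. Hence $\Delta_H$ is at most twice the *value distortion*
$$\sup\{|Q^*(s,a)-Q^*(s',a)|:\ \phi(s)=\phi(s'),\ a\in\mathcal A\}.$$
There is no converse, as Appendix A shows.

### 2.4 Average-Reward Advantage Distortion

For $V:\mathcal S\to[0,\tau]$ and $\lambda\in[0,1]$, define
$$\alpha(s,a)=\mathbb E[R+V(S')\mid s,a]-V(s)-\lambda .$$
The agent state is *$(\tau,\Delta,\rho)$-faithful*, with $\rho\le1$, if there are such $V$ and $\lambda$, and some $w\in\mathcal W$, for which
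$$|\alpha(s,a)+g_w(\phi(s),a)|\le\Delta+\rho\,g_w(\phi(s),a)\qquad\text{for all } s,a.\tag{2}$$
Here $\Delta$ is an absolute error and $\rho$ is a relative error. When $\rho=0$, substituting $V+H\lambda$ in (1) gives $\Delta_H\le\Delta+\tau/H$.

In this setting we compete with all policies that observe the states:
$$\operatorname{Reg}_T=\sup_\pi\mathbb E^\pi\sum_{t<T}R_t-\mathbb E\sum_{t<T}R_t .$$
By telescoping, every policy satisfies
$$\mathbb E\sum_{t<T}R_t=T\lambda+\mathbb E\sum_{t<T}\alpha(S_t,A_t)+\mathbb E[V(S_0)-V(S_T)].\tag{3}$$

## 3 Advantage Elimination Algorithms

Both algorithms divide time into blocks and follow one greedy policy in each. For a block, we write $y=\sum R_t$ and $x=\sum\psi(Z_t,A_t)$. The definition of $\mathcal W$ gives
$$\langle w,x\rangle\ge0\ \text{ for all } w\in\mathcal W,\qquad \langle w,x\rangle=0\ \text{ if the block follows } \pi_w.\tag{4}$$

### 3.1 Randomized Elimination

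After each step, the current block ends with probability $1/H$, independently of everything else. For an exact gap function, the corrected return $y+\langle w,x\rangle$ has mean $V(s)$, where $s$ is the first state of the block, whatever policy is followed. This mean is unknown, but it does not depend on a random choice of policy made at the start of the block. A candidate whose corrected return correlates with that choice can therefore be rejected.

Let $\mathcal W_0\subseteq\mathcal W$ be a $1/T$-net of size at most $(1+2GT)^d\le e^M$. A *barycentric spanner* of a finite set in $\mathbb R^d$ is a nonempty subset of at most $d$ elements that generates the set with coefficients in $[-1,1]$. One always exists (Awerbuch and Kleinberg, 2008).

**Algorithm 1: Randomized elimination with accuracy $\varepsilon\in(0,1]$.**

Set $\nu=\lceil\ell/\varepsilon^2\rceil$, $B=34H\ell/\varepsilon$, $D=B\sqrt M$ and $U=8d^2D$. Initialize $\mathcal C=\mathcal W_0$ and $X=0$. While $\mathcal C\neq\emptyset$, run the following phase.

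1. Let $\mu(w)\propto\exp(\langle w,X\rangle/U)$ on $\mathcal C$. By Carathéodory's theorem, choose a distribution $\mu'$ on at most $d+1$ points of $\mathcal C$ with the same mean.
2. Let $q$ be the even mixture of $\mu'$ and the uniform distribution on a barycentric spanner of $\mathcal C$. Split each atom $w$ into $\lceil d\,q(w)\rceil$ slots of equal mass. This gives at most $4d$ slots $(w_i,p_i)$, with $p_i\le1/d$. Set $\Xi_i=0$.
3. Draw a slot $I\sim p$, follow $\pi_{w_I}$ for one block, and add $(p_i-\mathbf 1\{I=i\})(y,x)$ to every $\Xi_i$. Repeat until $d\nu$ blocks have been played or some *score* $\langle(1,w_i),\Xi_i\rangle$ exceeds $D$.
4. If a score exceeds $D$, pick one such $i$ and delete from $\mathcal C$ every $w$ with $|\langle(1,w),\Xi_i\rangle|>B$.
5. Add to $X$ the vectors $x$ of all blocks of the phase except the last.

The complete *randomized agent* does not need to know the distortion. It keeps one copy of Algorithm 1 for each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with
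$$\varepsilon\ge\varepsilon_0=\min\{1,\,d\sqrt{MH\ell/T}\}.$$
A copy that has earned $Y_\varepsilon$ in $K_\varepsilon$ blocks has index $(Y_\varepsilon+4MU_\varepsilon)/K_\varepsilon$, which is infinite if $K_\varepsilon=0$. Each block goes to the copy with the largest index among those with $\mathcal C\ne\emptyset$. If there is none, the agent acts arbitrarily.

### 3.2 Optimistic Elimination

When $V$ has bounded span, the corrected return of a block of length $m$ is close to $m\lambda$. The single number $\lambda$ can then stand in for the whole critic.

**Algorithm 2: Optimistic elimination with tolerance $B\ge1$.**

Set $D=3B\sqrt M$. For each level $n\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, initialize $\Theta_n=[0,1]\times\mathcal W$. Repeat the following until time $T$.

1. Choose $n$ and $(\hat\lambda,\hat w)\in\Theta_n$ to maximize $\hat\lambda-D/n$. If all the sets are empty, act arbitrarily from now on.
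2. Follow $\pi_{\hat w}$ for $n$ steps. Stop and declare a *failure* as soon as the sum of $\hat\lambda-R_t$ over the block exceeds $D$.
3. After a failure of length $m$, delete from $\Theta_n$ every $(\lambda,w)$ with $|m\lambda-\langle w,x\rangle-y|>3B$.

In the tabular setting, step 1 amounts to one convex problem for each level and each of the $|\mathcal A|^{|\mathcal Z|}$ deterministic policies.

## 4 Finite-Time Analysis

Sections 4.1 and 4.2 give the upper bounds, and Section 4.3 gives the lower bounds.

### 4.1 Finite-Time Bound for Arbitrary Environments

**Theorem 1 (Randomized elimination).** *For every environment, agent state and horizon $H\ge1$, the randomized agent satisfies*
$$\mathbb E\sum_{t<T}R_t\ \ge\ \frac TH\inf_sV^*(s)-C\Big(dM\sqrt{H\ell T}+\sqrt M\,\Delta_HT\Big).$$
*In particular, with $H=T^{1/3}$, for all reference policies $\pi$ simultaneously,*
$$T\lambda_\pi-\mathbb E\sum_{t<T}R_t\ \le\ \tau_\pi T^{2/3}+\tilde O\big(d^2T^{2/3}+\sqrt d\,\Delta_HT\big).$$

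The proof is in Appendix C. The three terms account for discounting, estimation and aliasing of the advantage. Aliasing of the values does not appear.

### 4.2 Finite-Time Bound under Bounded Span

**Theorem 2 (Optimistic elimination).** *Suppose the agent state is $(\tau,\Delta,\rho)$-faithful with $\tau\ge1$ and $\rho\le1/(24\sqrt M)$. For every $B\ge1$, Algorithm 2 satisfies*
$$\operatorname{Reg}_T\le C\sqrt M\Big(M\ell B+\frac{\tau\ell T}{B}+\Delta T\Big).$$
*With $B=\max\{1,\sqrt{\tau T/M}\}$, this is $\tilde O(d\sqrt{\tau T}+\sqrt d\,\Delta T)$. With $B=\max\{1,\sqrt{T/M}\}$, which uses no knowledge of $\tau$, $\Delta$ or $\rho$, it is $\tilde O(d\tau\sqrt T+\sqrt d\,\Delta T)$.*

The proof is in Appendix D. A relative error below the stated level contributes no term linear in $T$.

### 4.3 Lower Bounds

The next three results use tabular features. They hold even for agents that observe $S_t$, and they are proved in Appendices E, F and G.

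**Theorem 3 (Estimation term).** *Let $|\mathcal Z|=n$, $|\mathcal A|=2$, $\tau\ge2$ and $T\ge4096\,n^4\tau$. For every agent, there is an environment with a $(\tau,0,0)$-faithful agent state in which $\operatorname{Reg}_T\ge d\sqrt{\tau T}/128$.*

**Theorem 4 (Distortion term).** *Let $|\mathcal A|=k\ge2$, $|\mathcal Z|=n\ge36k\ell$, $T\ge2n$ and $c\in(0,\frac12]$. Set $\delta=6\sqrt{\ell/d}$ and $\tau=2nc\delta$. For every agent, there is a deterministic environment whose agent state is both $(\tau,c\delta,0)$-faithful and $(\tau,0,\delta)$-faithful, and in which $\operatorname{Reg}_T\ge cT/4$.*

With $\Delta=c\delta$, this regret equals $\Delta T\sqrt{d/\ell}/24$. Moreover, the span is at most one when $\Delta\le1/(2n)$.

**Theorem 5 (Computation).** *Consider a randomized agent with three actions, horizon $T=T(|\mathcal Z|)\ge12|\mathcal Z|$, and total running time $f(|\mathcal Z|)$. Suppose that $\operatorname{Reg}_T\le T/2$ in every deterministic environment with a $(3|\mathcal Z|,0,0)$-faithful agent state. Then 3-SAT with $m$ clauses can be solved with one-sided error in time $f(m+1)\operatorname{poly}(m)$.*

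Thus $f$ is not polynomial unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, 3-SAT has no $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001), so $f$ is not $2^{o(|\mathcal Z|)}$ either.

### 4.4 Discussion

In the tabular setting, Dong et al. (2022) obtain regret $\tilde O((\sqrt d+\tau_\pi)T^{4/5}+dT^{1/5}+\tau_\pi^5)+O(\bar\Delta T)$, where $\bar\Delta$ is the largest value distortion over horizons of at least $\tau_\pi$. Theorem 1 uses the same benchmark, has a smaller exponent in $T$, and can give sublinear regret when $\bar\Delta$ is arbitrarily large. In exchange, it has a larger power of $d$, a factor $\sqrt d$ on the distortion, and an exponential running time.

The last two costs are unavoidable under the weaker assumption. Theorems 4 and 5 show this for faithful agent states, and their environments also apply to Theorem 1 because $\Delta_H\le\Delta+\tau/H$. When the value distortion is smaller than $\sqrt d$ times the advantage distortion, the earlier bound has the better linear term.

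Theorems 2 and 4 also locate the boundary between preserving the advantage and preserving only the optimal action. If the gaps are represented within a factor $1\pm\rho$, the regret grows as $\sqrt T$ when $\rho$ is below $d^{-1/2}$ by a logarithmic factor. For larger $\rho$, it can remain linear up to time $\exp(\Omega(\rho^2d))$, although an optimal policy is exactly representable.

## 5 Conclusion

An agent state that predicts the optimal advantage is sufficient for learning from polynomially many interactions in an arbitrary environment. Under bounded span, we determined the regret in $d$, $\tau$, $T$ and $\Delta$ up to logarithms. Representing the values as well is what makes the tabular problem computationally tractable, and it avoids the amplification of errors by $\sqrt d$.

Two quantitative questions remain. We do not know whether the term $d^2T^{2/3}$ in Theorem 1 is optimal. Theorem 3 uses two actions, so the estimation term may also admit a better dependence on $|\mathcal A|$ in the tabular setting.

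## Appendix A: Aliased Values with an Exact Advantage

Let the $Z_t$ be independent and identically distributed on a finite set. Action $A_t$ earns $r(Z_t,A_t)\in\{0,1\}$, where $r$ takes both values, but this reward is paid $m$ steps later. The state consists of $Z_t$ and the $m$ pending payments.

The pending payments shift all action values, so the value distortion is $\sum_{j<m}\gamma^j\ge1$. On the other hand,
$$V^*(s)-Q^*(s,a)=\gamma^m\big(\max_b r(z,b)-r(z,a)\big)$$
depends only on $(z,a)$, so $\Delta_H=0$ with tabular features. The agent state is also $(m+1,0,0)$-faithful. To see this, take $\lambda=\mathbb E\max_b r(Z,b)$ and let $V$ be the sum of the pending payments plus $\max_b r(z,b)$.

## Appendix B: Number of Eliminations

Both upper bounds use the following form of the elliptical potential argument.

**Lemma B.1.** *Let $b\ge1$, and let $v_k,\xi_k\in\mathbb R^{d+2}$, for $k\le K$, satisfy $\|v_k\|^2\le3G^2$ and $\sum_k\|\xi_k\|^2\le3T^2$. Suppose that $|\langle v_k,\xi_j\rangle|\le b$ for all $j<k$, and that $\langle v_k,\xi_k\rangle\ge b\sqrt M$. Then $K<M$.*

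*Proof.* Suppose that $K\ge M$, and let $\Sigma_k=I/(3G^2)+\sum_{j<k}\xi_j\xi_j^\top$. For $k\le M$,
$$v_k^\top\Sigma_kv_k\le1+(k-1)b^2\le Mb^2 .$$
The Cauchy–Schwarz inequality then gives $\xi_k^\top\Sigma_k^{-1}\xi_k\ge1$, so $\det\Sigma_{k+1}\ge2\det\Sigma_k$. All eigenvalues of $\Sigma_{M+1}$ are at most $1/(3G^2)+3T^2$. Hence $2^M\le(1+9G^2T^2)^{d+2}$, which contradicts the definition of $M$. ∎

## Appendix C: Proof of the Bound for Arbitrary Environments

Let $\Delta=\Delta_H+2/T$ and $v=\inf_sV^*(s)$. Choose $w^*\in\mathcal W_0$ and a bounded $V$ whose residual in (1) is at most $\Delta$, and write $g=g_{w^*}$. We may assume that $\Delta\le1/4$ and $\varepsilon_0<1$, since otherwise the claimed error exceeds $T$ for a large enough $C$. For the analysis, the last block is continued beyond time $T$ until it ends.

**Lemma C.1 (Corrected returns).** *Let $F=y+\langle w^*,x\rangle$ for a block that starts in $s$ and follows any policy. Then*
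$$|\mathbb EF-V(s)|\le\Delta H,\qquad \mathbb EF\ge v-2\Delta H,\qquad \mathbb EF^m\le m!\,(5H)^m\quad(m\ge1).$$

*Proof.* The block contains its step $t$ with probability $\gamma^t$, so $\mathbb EF=\sum_t\gamma^t\,\mathbb E[R_t+g(Z_t,A_t)]$. Each expectation in this sum is within $\Delta$ of $\mathbb E[V(S_t)-\gamma V(S_{t+1})]$. Telescoping gives the first claim.

Apply that claim to an optimal policy, for which $\mathbb EF\ge V^*(s)$, and to $\pi_{w^*}$, for which $\mathbb EF\le H$. This yields
$$V^*(s)-\Delta H\le V(s)\le H+\Delta H,$$
and the second claim follows.

These inequalities also give $-H/4\le V\le5H/4$, so (1) implies $R_t+g(Z_t,A_t)\le3H$. Write $F=\sum_ta_t$, where $a_t\ge0$ is the contribution of step $t$ and is zero after the block ends. Given everything up to $a_t$ and $S_{t+1}$, the sum $\sum_{t'\ge t}a_{t'}$ has mean at most $3H+\sup V+\Delta H\le5H$. Now use
$$F^m\le m!\sum_{t_1\le\dots\le t_m}a_{t_1}\cdots a_{t_m},$$
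and sum out $t_m,\dots,t_1$ in turn by conditioning, as in Khasminskii's lemma. ∎

Fix a copy of Algorithm 1 with $\varepsilon\ge\Delta$, and index its blocks by $k$. Lemma C.1 holds conditionally on the past and on the slot drawn. The blocks played by other copies therefore do not affect the arguments below.

**Lemma C.2 (Concentration).** *With probability at least $1-T^{-2}$, the following all hold.*

1. *At all times, every slot satisfies $|\langle(1,w^*),\Xi_i\rangle|\le B$.*
2. *Every block satisfies $F_k\le10H\ell$.*
3. *For every number $K$ of blocks played, $\sum_{k\le K}F_k\ge K(v-5\varepsilon H)-10H\ell/\varepsilon$.*

*Proof.* Let $u=\varepsilon/(10H)$, so that $5Hu\le1/2$.

For item 1, fix a phase and a slot. The increments are $N_k=(p_i-\mathbf 1\{I_k=i\})F_k$. Given the past, the first factor has mean zero, and all its absolute moments are at most $2p_i$. The baseline $V(s)$ is fixed before the slot is drawn, so it cancels. By Lemma C.1, conditionally on the past,
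$$|\mathbb EN_k|\le2p_i\varepsilon H,\qquad \mathbb E|N_k|^m\le2p_i\,m!\,(5H)^m .$$
It follows that
$$\mathbb Ee^{\pm uN_k}\le1+2p_iu\varepsilon H+4p_i(5Hu)^2\le\exp(1.2\,p_i\varepsilon^2).$$
A phase has at most $d\nu$ blocks, and $p_i\,d\nu\,\varepsilon^2\le2\ell$. By Ville's inequality, all partial sums in the phase have absolute value at most $3.4\ell/u=B$, except with probability $2e^{-\ell}$. There are at most $4dT$ pairs of a phase and a slot.

For item 2, the moment bound gives $\mathbb Ee^{F_k/(10H)}\le2$. Each of the at most $T$ blocks thus violates the claim with probability at most $2e^{-\ell}$.

For item 3, since $F_k\ge0$,
$$\mathbb Ee^{-uF_k}\le1-u\,\mathbb EF_k+25H^2u^2\le\exp\big(-u(v-5\varepsilon H)\big).$$
Ville's inequality gives the claim except with probability $e^{-\ell}$.

The total failure probability is at most $11dTe^{-\ell}\le T^{-2}$. ∎

**Lemma C.3 (Reward of one copy).** *On the event of Lemma C.2, whenever the copy has completed $K$ blocks by time $T$,*
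$$\sum_{k\le K}y_k\ge K\big(v-560\sqrt M\,\varepsilon H\big)-4MU .$$

*Proof.* By item 1, $w^*$ is never deleted.

We first count the phases. Apply Lemma B.1 with $b=B$ to the vectors $(1,w_i)$ and $\Xi_i$ used in successive deletions, padded with a zero. Its norm condition holds because $\|\Xi_i\|$ is at most $\sqrt2$ times the number of steps in its phase. There are thus fewer than $M$ deletions. Including the current phase, the number of phases is
$$J\le M+K/(d\nu).$$

Let $X_j$ be the vector added to $X$ after phase $j$. For an unfinished phase, let it be the sum of $x$ over its completed blocks. In both cases, $X_j$ sums an initial run of blocks at whose end every score is at most $D$. Let $\bar w_j=\sum_ip_iw_i$. By (4), the sum of these scores is exactly
$$\sum_k\sum_i(p_i-\mathbf 1\{I_k=i\})\big(y_k+\langle w_i,x_k\rangle\big)=\sum_k\langle\bar w_j-w_{I_k},x_k\rangle=\langle\bar w_j,X_j\rangle .$$
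Hence $\langle\bar w_j,X_j\rangle\le4dD$.

All the products $\langle w,X_j\rangle$ are nonnegative, and each element of the spanner has mass at least $1/(2d)$ under $q$. Therefore every $w$ in the candidate set $\mathcal C_j$ of phase $j$ satisfies
$$\langle w,X_j\rangle\le\sum_{w'\in\text{spanner}}\langle w',X_j\rangle\le2d\,\langle\bar w_j,X_j\rangle\le U .\tag{5}$$
Since $\mu'$ has weight $1/2$ in $q$ and the same mean as $\mu$, we also have
$$\mathbb E_{w\sim\mu}\langle w,X_j\rangle\le2\langle\bar w_j,X_j\rangle\le U/d .\tag{6}$$

Let $\Phi_j=\sum_{w\in\mathcal C_j}\exp(\langle w,X_1+\dots+X_{j-1}\rangle/U)$, with $\mathcal C_{J+1}=\mathcal C_J$. Since $e^a\le1+2a$ on $[0,1]$, equations (5) and (6) give $\Phi_{j+1}\le(1+2/d)\Phi_j$. Moreover, $\Phi_1\le e^M$ and $w^*$ survives. Thus
$$\sum_{j\le J}\langle w^*,X_j\rangle\le U\Big(M+\frac{2J}d\Big)\le3MU+\frac{16DK}\nu\le3MU+544\sqrt M\,\varepsilon HK .$$
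At most one block per phase is missing from this sum. By item 2, these blocks contribute at most $10H\ell J\le10H\ell M+10\varepsilon HK$.

Finally, $y_k=F_k-\langle w^*,x_k\rangle$. The lemma follows from item 3 and the inequality $10H\ell M+10H\ell/\varepsilon\le MU$. ∎

*Proof of Theorem 1.* Let $\varepsilon^*$ be the smallest accuracy in the grid that is at least $\Delta$, so that $\varepsilon^*\le2\max\{\Delta,\varepsilon_0\}$. Let $\beta=v-560\sqrt M\varepsilon^*H\le H$. We claim that
$$\mathbb E\sum_{t<T}R_t\ge\beta T/H-CdM\sqrt{H\ell T}.\tag{7}$$
This is trivial if $\beta<0$, so assume that $\beta\ge0$.

On the event of Lemma C.2, the copy $\varepsilon^*$ remains available, and by Lemma C.3 its index is always at least $\beta$. Every copy therefore had index at least $\beta$ when it was last selected. A copy that starts $K_\varepsilon$ blocks thus earns at least $\beta(K_\varepsilon-1)-4MU_\varepsilon\ge\beta K_\varepsilon-5MU_\varepsilon$. With $K$ the total number of blocks started,
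$$\sum_{t<T}R_t\ge\beta K-5M\sum_\varepsilon U_\varepsilon\ge\beta K-\frac{Cd^2M^{3/2}H\ell}{\varepsilon_0}.$$
We have $\mathbb EK=1+(T-1)/H\ge T/H$. Since $K\le T$ and $H\le T$, the complementary event contributes at most one to $\mathbb E[\beta K]$. Substituting $\varepsilon_0$ proves (7), and substituting $\beta$ proves the first statement.

For the second statement, run $\pi$ for an independent geometric number of steps with mean $H$. This shows that $v\ge H\lambda_\pi-\tau_\pi$. ∎

## Appendix D: Proof of the Bound under Bounded Span

Let $(V,\lambda,w^*)$ satisfy (2). Write $V_t=V(S_t)$, $\alpha_t=\alpha(S_t,A_t)$, $g_t=g_{w^*}(Z_t,A_t)$ and $\eta=5\tau\ell/B$. We may assume that $\Delta\le1/2$ and $\eta\le1/(48\sqrt M)$, since otherwise the bound exceeds $T$ for a large enough $C$.

**Lemma D.1 (Interval sums).** *With probability at least $1-1/T$, every interval $I\subseteq\{0,\dots,T-1\}$ satisfies*
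$$\Big|\sum_{t\in I}(R_t-\lambda+g_t)\Big|\le B+(\Delta+2\eta)|I|+(\rho+2\eta)\sum_{t\in I}g_t .$$

*Proof.* Let $u=\pm\ell/B$, so that $|u|\tau\le1/2$. Let $\mathbb E_t$ condition on the past up to $A_t$. Using $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb E_t\big[(1+uV_{t+1})e^{u(R_t-\lambda)}\big]\le1+uV_t+u\alpha_t+u^2(\tau+\tfrac32).$$
Dividing by $1+uV_t\in[\frac12,\frac32]$ gives
$$\mathbb E_t\Big[\frac{1+uV_{t+1}}{1+uV_t}e^{u(R_t-\lambda)}\Big]\le1+u\alpha_t+2u^2\tau|\alpha_t|+5u^2\tau\le e^{u\alpha_t+5u^2\tau(1+|\alpha_t|)} .$$
Over an interval, the ratios telescope to a number that is at least $1/3$. Hence
$$\mathbb E\exp\Big(u\sum_I(R_t-\lambda-\alpha_t)-5u^2\tau\sum_I(1+|\alpha_t|)\Big)\le3 .$$
Apply Markov's inequality to both signs and all intervals. Except with probability $6T^2e^{-\ell}\le1/T$,
$$\Big|\sum_I(R_t-\lambda-\alpha_t)\Big|\le B+\eta\sum_I(1+|\alpha_t|).$$
It remains to use $|\alpha_t+g_t|\le\Delta+\rho g_t$ and $|\alpha_t|\le1+2g_t$. ∎

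*Proof of Theorem 2.* Work on the event of Lemma D.1. Set
$$\varepsilon=\Delta+2\eta\le1,\qquad \rho'=\rho+2\eta\le\frac1{12\sqrt M}=\frac B{4D}.$$
Let $n^*$ be the largest level with $n^*\varepsilon\le B$. Then $1/n^*\le\max\{2\varepsilon/B,1/T\}$.

We show by induction that $(\lambda,w^*)$ stays in $\Theta_{n^*}$. While it does, a block at this level has $\hat\lambda\ge\lambda$. By the stopping rule, its length $m\le n^*$ and reward $y$ satisfy $m\lambda-y\le D+1$. With $\Gamma=\langle w^*,x\rangle$, Lemma D.1 gives
$$|y-m\lambda+\Gamma|\le2B+\rho'\Gamma .$$
Hence $(1-\rho')\Gamma\le2B+D+1\le2D$, so $\Gamma\le4D$ and $\rho'\Gamma\le B$. The left side of the display is thus at most $3B$, and the pair is not deleted.

Next, fix any level. Apply Lemma B.1 to its failures, with $v=(\hat\lambda,\hat w,1)$, $\xi=(m,-x,-y)$ and $b=3B$. By (4), each failure has $\langle v,\xi\rangle=m\hat\lambda-y>D$. Each level therefore has fewer than $M$ failures, and there are at most $\ell$ levels.

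By the selection rule, every block has $\hat\lambda-D/n\ge\beta:=\lambda-D/n^*$. A block that completes $n$ steps without failing earns at least $n\hat\lambda-D\ge n\beta$. Any other block, of length $m$, earns at least $m\beta-D-1$. There are at most $M\ell$ such blocks, including the final one. Thus
$$T\lambda-\sum_{t<T}R_t\le\frac{TD}{n^*}+M\ell(D+1)\le6\sqrt M\,\varepsilon T+CM^{3/2}\ell B .$$

The complementary event adds at most one to the expectation. Finally, (2) gives $\alpha\le\Delta$, so by (3) no policy earns more than $T(\lambda+\Delta)+\tau$. Since $\tau\le B$, substituting $\varepsilon$ proves the theorem. ∎

## Appendix E: Proof of the Lower Bound on the Estimation Term

The construction spreads the effect of each action over $n$ steps.

Let $\mathcal A=\{-1,1\}$ and $Z_t=t\bmod n$. Set $p=2/\tau$ and $c=\frac n{16}\sqrt{\tau/T}$, so that $cn\le1/4$. For $\theta\in\{-1,1\}^n$, let $u_t=A_t\theta_{Z_t}$, with $u_t=0$ for $t<0$. Starting from $Y_0=0$, define
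$$m_t=\frac12+\frac cn\sum_{j=0}^{n-1}u_{t-j},\qquad Y_{t+1}\sim\operatorname{Bernoulli}\big((1-p)Y_t+p\,m_t\big),\qquad R_t=Y_t .$$
The state is the history $(Y_0,A_0,\dots,Y_t)$.

We first check faithfulness. Let $W_t=\frac cn\sum_{j=1}^{n-1}(n-j)u_{t-j}$ and $V(S_t)=Y_t/p+W_t+cn/2\in[0,\tau]$. Then
$$W_{t+1}-W_t=cu_t-(m_t-\tfrac12),\qquad \mathbb E_t[Y_{t+1}-Y_t]/p=m_t-Y_t .$$
With $\lambda=\frac12+c$, this gives $\alpha(s,a)=-2c\,\mathbf 1\{a\ne\theta_z\}$. The agent state is therefore $(\tau,0,0)$-faithful.

We now apply Assouad's argument. Let $\theta$ and $\theta'$ differ in one coordinate. On any history, their Bernoulli parameters $q$ and $q'$ differ by at most $2pc/n$. Also $q'(1-q')\ge p/16$, because $m_t\in[\frac14,\frac34]$. By the chain rule and the bound $\operatorname{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, the divergence between the two trajectory laws is at most
$$64pTc^2/n^2=1/2 .$$
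By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $\theta$, pairing each $\theta$ with its flip at coordinate $Z_t$ gives $\Pr(A_t\ne\theta_{Z_t})\ge1/4$. By (3), some $\theta$ has
$$\operatorname{Reg}_T\ge\frac{cT}2-\tau=\frac{n\sqrt{\tau T}}{32}-\tau\ge\frac{n\sqrt{\tau T}}{64}.$$
Since $d=2n$, this proves Theorem 3. ∎

## Appendix F: Proof of the Lower Bound on the Distortion Term

The environment stores the effects of actions in a counter and pays only its overflow. A small distortion pulls the counter toward zero.

Let $Z_t=t\bmod n$. Set $b=2\sqrt{n\ell/k}$ and $K=2b$. The assumptions give
$$2\le b\le n/(3k),\qquad \delta=3b/n\le1/2,\qquad K\le T/6 .$$
For $\theta\in\mathcal A^n$, let $u_t=\mathbf 1\{A_t=\theta_{Z_t}\}$. The counter starts at $N_0=0$. Let $\sigma_t=1$ if $N_t\ge0$ and $\sigma_t=-1$ otherwise, and define
$$e_t=u_t-\tfrac1k-\sigma_t\delta(1-u_t),\qquad N_{t+1}=\operatorname{clip}_{[-K,K]}(N_t+e_t),$$
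$$R_t=\tfrac12+c\,(N_t+e_t-N_{t+1}).$$
Since $|e_t|\le1$, we have $|R_t-\frac12|\le c$. The state is the sequence of past actions.

Take $V=c(N+K)\in[0,\tau]$ and $\lambda=\frac12+c(1-\frac1k)$. Then
$$\alpha(S_t,A_t)=-c(1-u_t)(1+\sigma_t\delta).$$
With $g(z,a)=c\,\mathbf 1\{a\ne\theta_z\}$, we get $|\alpha+g|=\delta g\le c\delta$, which proves both faithfulness claims. By (3), the policy that plays $\theta_z$ earns at least $T/2+cT/2-cK$.

Now draw $\theta$ uniformly. Consider the actions that the agent would take if every reward were $1/2$. They are independent of $\theta$, and we condition on them. Define $u_t$ from these actions, and let $E_I=\sum_{t\in I}(u_t-1/k)$.

On an interval of length at most $n$, the $u_t$ are independent Bernoulli variables with mean $1/k$. Bernstein's inequality gives $\Pr(|E_I|>b)\le2e^{-\ell}$. Take a union bound, and split longer intervals into pieces of length at most $n$. With probability at least $1-1/T$,
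$$|E_I|\le b\,(|I|/n+1)\qquad\text{for all intervals } I .$$

On this event, run the counter on these actions without clipping. On an interval $I$ where $\sigma_t=\sigma$ is constant,
$$\sigma\sum_{t\in I}e_t=\sigma(1+\sigma\delta)E_I-\delta(1-\tfrac1k)|I|\le\tfrac32|E_I|-\tfrac\delta2|I|\le\tfrac32b .$$
Each maximal interval of constant sign starts with $|N_t|\le1$. Hence $|N_t|\le1+3b/2\le K$ for all $t\le T$. By induction on $t$, the real interaction has these same actions, never clips, and yields only rewards equal to $1/2$.

The expected reward of the agent, averaged over $\theta$, is thus at most $T/2+c$. For some $\theta$, we obtain $\operatorname{Reg}_T\ge c(T/2-K-1)\ge cT/4$. This proves Theorem 4. ∎

## Appendix G: Proof of the Computational Lower Bound

Take a satisfiable 3-CNF formula with $m$ clauses and $n\le3m$ variables, and fix a satisfying assignment $\theta$. We may assume that the all-false assignment is not satisfying. The environment starts there, and has two kinds of states.

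- **A non-satisfying assignment.** The agent state is its first violated clause. An action selects one of the three literals of that clause and makes it true, with reward zero. If the new assignment is satisfying, the environment moves to the countdown state $j$, where $j$ is its Hamming distance to $\theta$.
- **A countdown state $j\in\{0,\dots,n\}$.** The agent state is one additional symbol. Every action gives reward $\mathbf 1\{j=0\}$ and leads to $\max\{j-1,0\}$.

Thus $|\mathcal Z|=m+1$. Let $\lambda=1$. Let $V$ be $n$ minus the distance to $\theta$ on assignments, and $n-j$ on countdown states.

On countdown states, $\alpha=0$. On an assignment, making a false literal true moves one step toward $\theta$ if $\theta$ satisfies that literal, and one step away otherwise. Hence
$$\alpha=-2\cdot\mathbf 1\{\text{the selected literal is false under }\theta\}.$$
This depends only on the clause and the action. It vanishes for some action in every clause, because $\theta$ is satisfying. The agent state is therefore $(n,0,0)$-faithful.

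The best policy earns at least $T-n\ge3T/4$, so the assumed agent earns at least $T/4$ in expectation. It must therefore reach a satisfying assignment with probability at least $1/4$. Until it does, the interaction can be simulated from the formula alone, without knowing $\theta$.

Given any formula, run this simulation for at most $f(m+1)$ computation steps of the agent, and accept only if a satisfying assignment appears. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/4$. This proves Theorem 5. ∎
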